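# Time Monotonicity of Robust Admission Thresholds Is Undecidable for a Single-Server Queue with Batch Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Threshold admission policies remain optimal in a single-server queue when Nature picks the event probabilities from a state-independent uncertainty set. We ask whether the thresholds also remain monotone in the remaining horizon, assuming stationary data, zero terminal values and a known service probability. They do if the arrival probabilities are known or if customers arrive one at a time. With two scenarios and batches of size two, a threshold can reverse direction infinitely often. Our main result is that, with general batch sizes, it is undecidable whether the thresholds are monotone, and whether the value function is submodular in state and time. This holds for a fixed large buffer, any rational service probability in (0,1), and arbitrarily small arrival probabilities. Deciding submodularity up to a horizon written in binary is EXPTIME-complete.

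**Keywords:** robust dynamic programming; admission control; monotone policies; undecidability

## 1. INTRODUCTION

A finite-horizon admission policy is easy to use when it has two properties. In each period it admits customers up to a threshold, and the thresholds move in one direction as the horizon approaches. When arrival probabilities are poorly known, it is natural to ask whether both properties survive in the maximin formulation of Iyengar [4] and Nilim and El Ghaoui [11].

Turgay, Karaesmen and Örmeci [13] study this question within the event-based dynamic programming framework of Koole [8] and Çil et al. [3]. Part (i) of their Theorem 3 shows that concavity, and hence the threshold form, survives under any state-independent uncertainty set. Part (ii) gives monotonicity in time when the marginal benefits of all events are monotone in the same direction. Arrivals and departures act in opposite directions, so this condition excludes queues. We investigate how far part (ii) can be extended to them.

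For nominal queues with stationary data, monotonicity in the horizon goes back to Lippman [9]; see Kanavetas et al. [6] for a recent result on service control. One might therefore expect a robust version, or at least a checkable description of the uncertainty sets that allow one. We show that, once batch arrivals are permitted, neither exists.

The closest lower bounds that we know concern less structured models. Balaji et al. [1] prove that finding an optimal first action in a finite-horizon Markov decision process is EXPTIME-complete. Their reduction encodes a program in the transition graph. The preprint [15] proves undecidability of a value problem for nonrectangular robust models, while Varonka and Watanabe [14] identify decidable reachability questions for Bellman operators. Our model is rectangular, its value functions are concave, and the queue falls by at most one job per period. Moreover, the same scenarios are available in every state, so a reduction is not free to choose the transitions state by state.

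We make three contributions, all for stationary data, zero terminal values and a known service probability. (1) We show that time monotonicity can fail only if uncertainty and batch arrivals are both present, and that two scenarios and batches of size two suffice. (2) With general batch sizes, we prove that the property is undecidable. No effectively listed family of checkable sufficient conditions can then cover all the monotone queues. (3) We prove that its finite-horizon version is EXPTIME-complete, and that exact optimal thresholds cannot be computed in polynomial time when the horizon is written in binary.

Section 2 defines the model. Section 3 gives the positive results, a small example and the main theorem. Section 4 constructs the queues, and Section 5 concludes. The simulation of Turing machines is carried out in the appendices.

## 2. THE NOMINAL QUEUE AND ITS ROBUST COUNTERPART

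The queue length is $x\in\{0,\dots,N\}$, and at most one event occurs in each period. A service completion has known probability $\mu\in(0,1)$. A class-$i$ batch of $B_i$ jobs arrives with probability $p_i$. The controller may admit any part of it and earns $R_i\ge0$ per admitted job:

$$T_iw(x)=\max_{0\le\kappa\le\min(B_i,N-x)}\{\kappa R_i+w(x+\kappa)\}.$$

The holding cost $h$ is convex and nondecreasing. Nature chooses $p$ from a finite set $\mathcal P$ of *scenarios*, each satisfying $p\ge 0$ and $\sum_ip_i\le1-\mu$. This set depends on neither state nor time, and the queue is *nominal* if it is a singleton. By [13, Theorem 1], the robust value with $n$ periods left satisfies $w_0=0$ and

$$w_{n+1}(x)=-h(x)+\min_{p\in\mathcal P}\Big\{\sum_ip_iT_iw_n(x)+\mu w_n((x-1)^+)+\Big(1-\mu-\sum_ip_i\Big)w_n(x)\Big\}.$$

Define the marginal costs $c_n(x)=w_n(x-1)-w_n(x)$ for $1\le x\le N$, with $c_n(0)=0$ and $c_n(x)=\infty$ for $x>N$. If $w$ is concave with marginal costs $c$, then the marginal cost of $T_iw$ at $x$ is the median of $c(x)$, $R_i$ and $c(x+B_i)$. Thus every event operator preserves concave nonincreasing functions, and so do averages and minima. As in [13, Theorem 3(i)], $c_n$ is therefore nonnegative and nondecreasing in $x$. Taking differences gives

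$$c_{n+1}(x)=h(x)-h(x-1)+(1-\mu)c_n(x)+\mu c_n(x-1)+H_{x-1}(c_n)-H_x(c_n),\tag{1}$$

where

$$H_x(c)=\min_{p\in\mathcal P}\sum_ip_i\sum_{y=x+1}^{\min(x+B_i,N)}(R_i-c(y))^+.\tag{2}$$

With $n+1$ periods left, it is optimal to admit class $i$ up to the threshold $L_i(n)=\max\{x:c_n(x)\le R_i\}$. Throughout, an optimal policy is one that is optimal in every state and period.

We call the queue *time-monotone* if $c_{n+1}\ge c_n$ for all $n$. This is submodularity in state and time in the sense of [13], and it makes every $L_i(n)$ nonincreasing in $n$.

To detect failure, we use a class with $B_1=1$ that has positive probability in every scenario. Every optimal policy admits this class to an empty queue when $c_n(1)<R_1$, and rejects it when $c_n(1)>R_1$. If both inequalities occur infinitely often, no tie-breaking rule makes its threshold monotone in either direction.

## 3. TIME MONOTONICITY IN NOMINAL AND ROBUST QUEUES

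### 3.1. Two Cases in Which Monotonicity Holds

Part (i) below is the classical comparison argument [3, 9], included for completeness. Part (ii) applies the same argument to the robust recursion.

**THEOREM 1:** The queue is time-monotone if

(i) $\mathcal P$ has a componentwise least element, in particular if the queue is nominal; or

(ii) $B_i=1$ for all $i$.

**PROOF:** Since $c_1\ge0=c_0$, it suffices to show that the right-hand side of (1) is order preserving in $c_n$.

(i) The least element $p$ attains every minimum in (2). Apart from the holding cost, (1) is then a convex combination of $c_n(x-1)$, $c_n(x)$ and the medians of $c_n(x),R_i,c_n(x+B_i)$.

(ii) Here $H_x(c)=G(c(x+1))$, where $G(y)=\min_p\sum_ip_i(R_i-y)^+$. The function $G$ is nonincreasing and $(1-\mu)$-Lipschitz. Hence both $(1-\mu)c(x)+G(c(x))$ and $-G(c(x+1))$ are nondecreasing in $c$. □

### 3.2. An Illustrative Example

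Take $N=2$, $\mu=1/2$ and $h=0$. There are four classes, with $(B_i,R_i)=(1,20),(1,212),(2,53),(2,212)$, and two scenarios:

$$p^1=(0.1,\,0.1,\,0.2,\,0),\qquad p^2=(0.1,\,0,\,0,\,0.1).$$

For $c\in[0,53]^2$, Nature prefers $p^1$ in state 0, by the margin $0.2c(1)+0.1c(2)$. It prefers $p^2$ in state 1, by the margin $10.6-0.2c(2)$. Therefore

$$H_0=42.4-0.3c(1)-0.2c(2)+0.1(20-c(1))^+,$$
$$H_1=21.2-0.1c(2)+0.1(20-c(2))^+.$$

Put $d_n=c_n-(20,52)$. As long as $20\le c_n(2)\le53$, Eq. (1) reads

$$d_{n+1}=\begin{pmatrix}\alpha_n&-0.1\\0.5&0.4\end{pmatrix}d_n,\qquad \alpha_n=\begin{cases}0.2,&d_n(1)\ge0,\\0.1,&d_n(1)<0.\end{cases}$$

We find $d_1=(1.2,-28.8)$, $d_2=(3.12,-10.92)$, $d_3=(1.716,-2.808)$ and $d_4=(0.624,-0.2652)$. Both matrices contract the maximum norm, so the recursion holds for all $n\ge1$. Both are invertible, so $d_n\ne0$.

If $d_n(1)$ were eventually nonnegative or eventually nonpositive, a single matrix would eventually govern the recursion. Each matrix has nonreal eigenvalues, so $d_n(1)$ would be a nonzero damped oscillation, a contradiction. Hence the optimal decision for class 1 in an empty queue reverses infinitely often.

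### 3.3. The General Case

**THEOREM 2:** Fix a deterministic one-tape Turing machine $\mathcal M$ and rationals $\mu,\varepsilon\in(0,1)$. There are integers $K,K'$ and a polynomial-time map from inputs of $\mathcal M$ to robust queues with rational data such that:

(i) If $\mathcal M$ never halts on the input, the queue is time-monotone and $c_n(1)<R_1$ for all $n$.

(ii) If $\mathcal M$ halts after $\tau$ steps, then $R_1-c_n(1)$ takes both strict signs among any $K'$ consecutive values of $n\ge K\tau+K'$.

Each queue has service probability $\mu$, no holding cost, and total arrival probability at most $\varepsilon$ in every scenario. Class 1 has batch size one and the same positive probability in all scenarios. The buffer size, the batch sizes, the number of classes and a bound on the number of scenarios are independent of the input.

The proof occupies Section 4. We first state the consequences.

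**COROLLARY 3:** For all rationals $\mu,\varepsilon\in(0,1)$, each of the following holds for queues of the kind described in Theorem 2, with a suitable fixed buffer size and bounded numbers of classes and scenarios.

(i) It is undecidable whether a queue is time-monotone. It is also undecidable whether it has optimal thresholds that are monotone in $n$.

(ii) The time-monotone queues do not form a recursively enumerable set. No computable function of the data bounds the first $n$ at which time monotonicity fails.

(iii) Given $\bar n$ in binary, deciding whether $c_{n+1}\ge c_n$ for all $n<\bar n$ is EXPTIME-complete. No polynomial-time algorithm computes optimal thresholds for the period with $\bar n$ periods left.

**PROOF:** For (i), apply Theorem 2 to a universal machine. Running (1) detects every failure of time monotonicity. Either an enumeration or a bound as in (ii) would therefore give a decision procedure, contradicting (i).

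For (iii), iterating (1) takes exponential time, since bit lengths grow linearly in $n$. For hardness, take an EXPTIME-complete language. Choose a machine that halts on its members within $\bar\tau=2^{\mathrm{poly}}$ steps and runs forever on other words. The choice $\bar n=K\bar\tau+3K'$ gives the reduction. Membership in the language can also be read from the class-1 thresholds for $K'$ consecutive horizons beyond $K\bar\tau+K'$. The last claim follows because $\mathrm P\ne\mathrm{EXPTIME}$. □

**REMARK:** The waiting room in [13] is unlimited. Our examples transfer to that setting with $h(x)=\bar R(x-N)^+$, where $\bar R>\max_iR_i$. Then $w_1+h$ is constant, and $c_n(x)\ge\bar R$ for $x>N$ and $n\ge1$. On $\{1,\dots,N\}$, the marginal costs are thus those of the finite-buffer queue, delayed by one period. For $x>N$ and $n\ge 1$ they satisfy $c_{n+1}(x)=\bar R+(1-\mu)c_n(x)+\mu c_n(x-1)$, so time monotonicity extends to those states.

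## 4. CONSTRUCTION OF THE QUEUES

We arrange for $c_n$ to increase toward a limit $c^*$. Nature's choices in the empty state add a small perturbation, which carries out the computation. The perturbation is too small to disturb monotonicity unless the machine halts. Halting excites an oscillation that eventually dominates $c^*-c_n$.

Vectors carry the maximum norm, and linear forms carry its dual. A vector $b$ is *cyclic* for $U$ if $b,Ub,U^2b,\dots$ span the space. We use the pole placement theorem [12] in the following form. If $b$ is cyclic for $U$, then the map from a linear form $f$ to the characteristic polynomial of $U+bf$ is an affine bijection onto the monic polynomials of that degree. The map is rational if $U$ and $b$ are, and $b$ is cyclic for every $U+bf$.

### 4.1. Computation by Small Feedback

**LEMMA 4:** For each machine $\mathcal M$ there is an integer $m\ge2$ with the following property. Let $U$ be a rational $N\times N$ matrix with a rational cyclic vector $b$. Suppose that 1 is an eigenvalue of algebraic multiplicity $m$, with real eigenvector $v$, and that all other eigenvalues have modulus less than 1. Then for every $\eta>0$ there are

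- a maximum $\Phi$ of finitely many rational linear forms of norm at most $\eta$;
- an integer $K$ and a nonreal number $\nu$ with $|\nu|>1$ and $|\nu-1|\le\eta$;
- a nonzero $u\in\mathbb C^N$ with $(U-\nu I)u\in\mathbb Cb$;
- a polynomial-time map from inputs of $\mathcal M$ to vectors $s_0\in\mathbb Q^N$,

such that the sequence $s_{n+1}=Us_n+b\Phi(s_n)$ satisfies:

(a) $\|s_n-v\|\le\eta|\nu|^n$ for all $n$.

(b) If $\mathcal M$ never halts, then $\|s_n-v\|\le\eta$ for all $n$.

(c) If $\mathcal M$ halts after $\tau$ steps, then $s_n=\operatorname{Re}(\nu^{n-K\tau}u)+O(1)$ for $n\ge K\tau$, uniformly in $n$ and the input.

**PROOF:** See Appendices A and B. □

### 4.2. Prescribing Nature's Choices

The next lemma uses rewards to make a single uncertainty set act as a separate set in each state. Fix $N\ge2$ and a rational $q$ with $0<q\le\min(0.01,1-\mu)$. Call $\beta\in\mathbb Q^N$ *admissible* if

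$$\beta(1)>\dots>\beta(N)>0,\qquad\sum_{i=1}^N\beta(i)q^{-i}<0.01\mu.$$

The number $\beta(i)$ will play the role of the probability of a batch of at least $i$ jobs.

**LEMMA 5:** Fix finite nonempty sets $\mathcal B_0,\dots,\mathcal B_{N-1}$ of admissible vectors. Let $c^*\in\mathbb Q^N$ satisfy $\frac12q^{-x}\le c^*(x)\le2q^{-x}$, and put $c^*(0)=0$. There is a queue with $h=0$ such that, whenever $e=c^*-c$ satisfies $|e(y)|\le2q^{-y}$ for $1\le y\le N$,

$$H_x(c)=\mu\big(c^*(N)-c^*(x)\big)+\min_{\beta\in\mathcal B_x}\sum_{i=1}^{N-x}\beta(i)e(x+i),\qquad0\le x<N.\tag{3}$$

It has $N+3$ classes, at most $2\sum_x|\mathcal B_x|$ scenarios, and total arrival probability at most $q$. Class 1 has $B_1=1$, $R_1=c^*(1)$ and the same positive probability in every scenario. All the data are fixed rational affine functions of $c^*$.

**PROOF:** We leave class 1 aside until the end. For each $k=1,\dots,N$, introduce a class of batch size $k$ with reward $R^-=4q^{-N}$. Add two classes, of sizes 1 and $N$, with a larger reward $R^+$. These rewards are at least $c(y)$ for all $y\le N$, so the positive parts in (2) can be dropped.

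We construct one scenario for each pair $(j,\beta)$ with $\beta\in\mathcal B_j$. Give the size-$k$ class with reward $R^-$ the probability $\beta(k)-\beta(k+1)$, where $\beta(N+1)=0$. Then move probability $\rho/(R^+-R^-)$ at size 1, and probability $\sigma/(R^+-R^-)$ at size $N$, to the corresponding classes with reward $R^+$. The numbers $\rho,\sigma$ are chosen below. In state $x<N$, the value of this scenario in (2) is

$$\chi(x)+\rho+\sigma(N-x)+\sum_{i=1}^{N-x}\beta(i)e(x+i),\qquad \chi(x)=\sum_{i=1}^{N-x}\beta(i)\big(R^--c^*(x+i)\big).\tag{4}$$

The sum involving $e$ has absolute value at most $0.02\mu q^{-x}$. Write $c^*(N+1)=R^-$ and $\chi(N)=0$. For $1\le x\le N$,

$$0\le\chi(x-1)-\chi(x)=\sum_{i=1}^{N-x+1}\beta(i)\big(c^*(x+i)-c^*(x+i-1)\big)\le0.02\mu q^{-x}.$$

Set $\sigma=3\mu q^{-j}$ and

$$D(x)=\mu\big(c^*(x)-c^*(x-1)\big)-\sigma-\big(\chi(x-1)-\chi(x)\big),\qquad \rho=\sum_{y=j+1}^ND(y).$$

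For $x>j$ we have $D(x)\ge\mu q^{-x}(0.5-2q-3q-0.02)\ge0.4\mu q^{-x}$, so $\rho>0$. For $1\le x\le j$ we have $D(x)\le-\mu q^{-j}$. Telescoping gives

$$\chi(x)+\rho+\sigma(N-x)-\mu\big(c^*(N)-c^*(x)\big)=\sum_{y=j+1}^ND(y)-\sum_{y=x+1}^ND(y).$$

This is zero for $x=j$ and at least $0.4\mu q^{-x}$ for $x\ne j$. That gap exceeds twice the bound on the terms involving $e$. Hence only scenarios with $j=x$ attain the minimum in state $x$, which proves (3) without class 1.

Now fix a rational $p_1>0$ below all the numbers $(\beta(1)-\beta(2))/2$. Replace each scenario by two copies, both giving class 1 probability $p_1$. In the second copy, also reduce the probability of the size-1 class with reward $R^-$ by $p_1$, and increase $\rho$ by $p_1(R^--R_1)$. The two copies add, respectively,

$$p_1\big(R_1-c(x+1)\big)^+\qquad\text{and}\qquad p_1\big(c(x+1)-R_1\big)^+$$

to (4). The smaller of these terms is zero, so (3) still holds.

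Finally, $\rho$ and $\sigma$ are bounded uniformly in $c^*$. One sufficiently large rational $R^+$ therefore makes all probabilities nonnegative. Their sum is at most $\beta(1)+p_1\le q$. □

### 4.3. A Dominant Eigenvalue of High Multiplicity

Suppose for now that $\mathcal B_x=\{\beta_x\}$ for each $x$. Put $\tilde e_n(x)=q^x(c^*(x)-c_n(x))$. As long as $\|\tilde e_n\|\le2$, Eqs. (1) and (3) give

$$\tilde e_{n+1}=\big((1-\mu)I+\mu qM\big)\tilde e_n,\tag{5}$$

where, with $s(0)=0$ and $\Lambda_N=0$,

$$(Ms)(x)=s(x-1)-\Lambda_{x-1}(s)+q^{-1}\Lambda_x(s),\qquad\Lambda_x(s)=\frac1\mu\sum_{i=1}^{N-x}\beta_x(i)q^{-i}s(x+i).$$

The matrix $M$ has ones on its subdiagonal and zeros below it, so the first unit vector $b$ is cyclic. Let $\theta=1-\mu+\mu q<1$, and write the matrix in (5) as $\theta U$.

**LEMMA 6:** For each $m\ge2$ there is an $N$ such that, for all sufficiently small rational $q$, admissible $\beta_0,\dots,\beta_{N-1}$ can be chosen so that $U$ satisfies the hypotheses of Lemma 4, with $v\in[3/4,5/4]^N$.

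**PROOF:** Let $J=3000\cdot2^m$ and $g(z)=(z^2+\dots+z^{J+1})/J$. Define $f_1,\dots,f_N$ by

$$1-\sum_{y=1}^Nf_yz^y=(1-z)(1+1.001z)(1-g(z))^{m-1},\tag{6}$$

where $N$ is the degree of the right-hand side. The polynomial $1-g$ has a simple zero at 1 and no zero in the open unit disc. Thus the reciprocals of the zeros of (6) are 1 with multiplicity $m$, the number $-1.001$, and numbers $\lambda\ne1$ with $|\lambda|\le1$.

The coefficients of $(1-z)g(z)$ have absolute sum $2/J$. Expanding the last factor of (6) shows that its right-hand side differs from $1+0.001z-1.001z^2$ by at most $3\cdot2^m/J=0.001$ in the absolute sum of coefficients. Since $g$ has no linear term, we obtain $f_1=-0.001$ and $\sum_{y\ge2}(-f_y)^+\le0.001$.

Put $a(1)=0.001$ and $a'(N+1)=1$. For $2\le y\le N$, put

$$a(y)=(-f_y)^++0.001/N,\qquad a'(y)=a(y)+f_y>0.$$

Then $\sum_ya(y)\le0.003$. Define

$$\beta_0(i)=\mu q^ia(i),\qquad\beta_1(i)=\mu q^{i+1}a'(i+1),\qquad\beta_x(i)=\mu q^{i+2}\quad(x\ge2).$$

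The first row of $M$ is now $(f_1,\dots,f_N)$, and $(Ms)(x)=s(x-1)+O(q)\|s\|$ for $x\ge2$. As $q\to0$, therefore, $M$ tends to the companion matrix of $\lambda^N-\sum_yf_y\lambda^{N-y}$.

Changing $a$ in the definition of $\beta_0$ alters only the first row of $M$. By pole placement, a rational change makes the characteristic polynomial of $M$ exactly this polynomial. The change tends to zero with $q$, because the linear system that determines it is nonsingular at $q=0$. All the $\beta_x$ are thus admissible for small $q$.

The eigenvector $v$ for eigenvalue 1, normalized by $v(N)=1$, is determined by rows $N,\dots,2$. It tends to the all-ones vector. Finally, the eigenvalues of $U$ are $(1-\mu+\mu q\lambda)/\theta$, where $\lambda$ ranges over those of $M$. They have modulus less than 1 when $|\lambda|\le1$ and $\lambda\ne1$. The same holds for $\lambda=-1.001$ when $q$ is small. □

### 4.4. Proof of Theorem 2

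Take $m$ from Lemma 4. Take $N$, $q\le\varepsilon$, the $\beta_x$, $U$ and $v$ from Lemma 6. Choose $0<\eta\le1/4$ small enough that:

1. $\theta(1+\eta)\le1$, and $\theta(v(x)+\eta)<v(x)-\eta$ for all $x$.
2. For every rational form $\ell=(\ell_1,\dots,\ell_N)$ of norm at most $\eta$, the vector $\beta^\ell(i)=\beta_0(i)-\theta q^{i-1}\ell_i$ is admissible.
3. If $|\nu-1|\le\eta$, $u\ne0$ and $(U-\nu I)u\in\mathbb Cb$, then $u(1)\ne0$.

The third requirement can be met because rows $N,\dots,2$ determine $u$ up to a scalar. The solution with $u(N)=1$ is continuous in $\nu$ and equals $v$ at $\nu=1$.

Apply Lemma 4. Let $\mathcal B_0$ consist of the vectors $\beta^\ell$ for the forms $\ell$ defining $\Phi$, and let $\mathcal B_x=\{\beta_x\}$ for $x\ge1$. None of these finitely many rational data depends on the input. Given an input, compute $s_0$, set $c^*(x)=q^{-x}s_0(x)$, and output the queue of Lemma 5. This takes polynomial time.

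Since $c_0=0$, we have $\tilde e_0=s_0$. Whenever $\|\tilde e_n\|\le2$, Eqs. (1) and (3) yield

$$\tilde e_{n+1}=\theta\big(U\tilde e_n+b\Phi(\tilde e_n)\big).$$

The function $\Phi$ is positively homogeneous, and (a) gives $\|\theta^ns_n\|\le5/4+1/4<2$. By induction, $\tilde e_n=\theta^ns_n$ for all $n$.

If the machine never halts, then (b) and requirement 1 give $0<\tilde e_{n+1}(x)<\tilde e_n(x)$ for all $x$ and $n$. Hence $c_n<c_{n+1}<c^*$, which proves (i).

If it halts, then $R_1-c_n(1)$ has the sign of $s_n(1)$. With $k=n-K\tau\ge0$, property (c) gives

$$s_n(1)=|u(1)|\,|\nu|^k\cos\big(k\arg\nu+\arg u(1)\big)+O(1).$$

Since $0<|\arg\nu|<1/2$, the cosine exceeds $1/2$ and falls below $-1/2$ in every block of sufficiently many consecutive $k$. For large $k$, the first term dominates at those points. Both bounds are independent of the input, so a single $K'$ gives (ii). □

## 5. CONCLUSIONS AND FURTHER QUESTIONS

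For the stationary queues considered here, the threshold form always survives uncertainty in the arrival probabilities. Monotonicity in time holds in every nominal instance and in every robust instance with single arrivals. With general batches, it has no decidable characterization.

The queues in Theorem 2 have large batches and widely spread rewards, and our results concern exact optimality. We do not know whether time monotonicity is decidable when batches have size at most two. It would also be useful to bound the loss from imposing monotone thresholds when they are not optimal.

## APPENDIX A: A REVERSIBLE PROGRAM

This appendix combines the piecewise affine encoding of Turing machines of Moore [10] and Koiran et al. [7] with the reversible computation of Bennett [2]. For a vector $r\in\mathbb R^d$ of *registers*, define the shear

$$S(r)=(r_1+r_2^+,r_2,\dots,r_d).$$

We may assume that $\mathcal M$ makes at least one step.

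**LEMMA 7:** There are $d$, invertible rational matrices $Z_1,\dots,Z_L$, a rational linear form $\varphi$, and a polynomial-time map from inputs to $r^0\in\mathbb Q^d$ with the following property. The iterates

$$r^{k+1}=(Z_L\circ S\circ\cdots\circ Z_1\circ S)(r^k)$$

are bounded uniformly in $k$ and the input. Moreover, $\varphi(r^k)=1$ if $\mathcal M$ halts at step $k$, and $\varphi(r^k)=0$ otherwise.

**PROOF:** Let the machine pass from its halting state to an idle state that it never leaves. A *case* consists of the state, the scanned symbol and the symbol to its left. Number the symbols and the cases by integers in $\{0,\dots,Q-1\}$, with blank numbered 0. Encode a sequence $i_1i_2\cdots$ as $\sum_k2i_k(2Q)^{-k}$. Sequences beginning with $i$ are encoded in $[2i/(2Q),(2i+1)/(2Q)]$, and these intervals are disjoint.

Represent a configuration by $z\in\mathbb Q^5$. Its coordinates are the indicator of the halting state, the state number, the two halves of the tape, and the history of cases used so far, latest first. Each case corresponds to a compact rational box, and these boxes are disjoint. On each box, a machine step is an invertible affine map acting separately on each coordinate. The image boxes are also disjoint, because the history records the case.

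Suppose that affine functions $g_i$ are given on finitely many disjoint compact boxes $D_i$. For large $\Gamma$, the function $\min_i\{g_i(z)+\Gamma\operatorname{dist}_1(z,D_i)\}$ agrees with $g_i$ on $D_i$. It can be computed by affine operations and positive parts. Hence there are maps $G,G^-$ computed by such operations, with rational coefficients, such that $G(z)$ is the next configuration and $G^-(G(z))=z$.

Provide a register holding 1 and enough scratch registers holding 0. To evaluate $G$ or $G^-$, write each positive part into a fresh register by $r_i\leftarrow r_i+\ell(r)^+$, where the nonzero form $\ell$ does not involve $r_i$. Add the result to separate target registers, or subtract it from them. Then clear the scratch registers in reverse order by $r_i\leftarrow r_i-\ell(r)^+$. Together with a swap, these operations perform

$$(z,0)\mapsto(z,G(z))\mapsto(0,G(z))\mapsto(G(z),0).$$

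Each operation is an invertible rational linear map or is conjugate to $S$ by one. A final change of coordinates puts their composition in the stated form. Let $\varphi$ read the halting indicator. □

## APPENDIX B: PROOF OF LEMMA 4

Take the program of Lemma 7 and an odd $m\ge d+6$. Steps 1–6 treat the case $N=m$, in which 1 is the only eigenvalue of $U$. Step 1 uses the classical idea that recurrence allows global steering by small controls; compare [5].

**Step 1: Steering.** For a large integer $K_0>m$, pole placement gives $U_1=U+bf_1$ with eigenvalues $e^{2\pi ij/K_0}$, $|j|\le(m-1)/2$. Choose $K_0$ so that $\|f_1\|<\eta/3$ and these eigenvalues are at distance less than $\eta$ from 1. Then $U_1^{K_0}=I$. Let $C$ and $W$ be the real invariant subspaces for $j=0,\pm1$ and for $j=\pm2$, respectively, and put $E=C\oplus W$.

A *frame* is an $m\times d$ matrix whose columns are independent modulo $E$. A *run* is a sequence of frames

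$$Y_{t+1}=(U_1+bk_t)Y_t,$$

where the linear forms $k_t$ vanish on $E$ and have norm less than $\eta/3$.

We claim that any two frames are joined by a run whose length is a positive multiple of $K_0$. First let $Y'$ be close to $Y$. Since $b$ is cyclic, there are row vectors $g_t$, linear in $Y'-Y$, with

$$\sum_{t=0}^{K_0-1}U_1^{K_0-1-t}bg_t=Y'-Y.$$

The sequence $Y_{t+1}=U_1Y_t+bg_t$ leads from $Y$ to $Y'$ and stays close to the frames $U_1^tY$. Thus the equations $k_tY_t=g_t$, $k_t|_E=0$ have small solutions. The required closeness is uniform on compact sets of frames. The set of frames is path connected because $d<m-5$, so subdividing a path proves the claim.

**Step 2: One machine step.** Since $E$ is a proper invariant subspace, $U_1^{-1}b\notin E$. Extend this vector to a frame. Choose a form that equals 1 on the second column and vanishes on $E$ and on the other columns. Multiply the first column and the form by a small rational $\delta>0$. We obtain a frame $X$ and a form $k^*$ of norm less than $\eta/3$, with $k^*Xr=\delta r_2$ and

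$$U_1Xr+b\max(0,k^*Xr)=U_1X\,S(r).\tag{7}$$

Call this a *shear step*.

Fix a nonzero $a\in W$. A *cycle* consists, for $l=1,\dots,L$, of a shear step followed by a run from $U_1X$ to $XZ_l$. The last run ends instead at the frame $(X+a\varphi)Z_L$. A cycle therefore carries $Xr^k$ to

$$Xr^{k+1}+\varphi(r^{k+1})a.\tag{8}$$

Begin each run with $K_0-1$ steps of zero feedback, so that the cycle length is a multiple of $K_0$. The cycle can be lengthened by inserting copies of the zero-feedback run of length $K_0$ from $U_1X$ to itself. We call this the *padding run*.

**Step 3: A perturbation principle.** Suppose $Y_{t+1}=(A+bk_t)Y_t$ for $0\le t<n$, where $n\ge m$ and $b$ is cyclic for $A$. Suppose also that the $k_t$ vanish on a subspace $E$, and that the columns of each $Y_t$ are independent modulo $E$. If $A,E,Y_0,Y_n$ are changed sufficiently little, then arbitrarily small changes in the $k_t$ and the intermediate $Y_t$ restore these properties. The new objects can be chosen rational if the new data are rational.

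To prove this, approximate the rows $g_t=k_tY_t$ by rational rows. Correct the last $m$ of them so that $Y_{t+1}=AY_t+bg_t$ reaches the new endpoint. Cyclicity makes this a nonsingular linear system. Then solve $k_tY_t=g_t$, $k_t|_E=0$. These equations have full row rank, so they have solutions near the old ones, and rational solutions near the old ones when the data are rational.

**Step 4: A clock.** We now make the state identify its own position in the cycle. Let $K=K_0^j$ with $j\ge2$. By pole placement, obtain $U_2=U+bf_2$ by replacing the eigenvalues $e^{\pm2\pi i/K_0}$ of $U_1$ with $e^{\pm2\pi i(1/K_0+1/K)}$. The new eigenvalues have order exactly $K$.

As $j\to\infty$, $U_2$ and its corresponding invariant subspaces converge to those of Step 1. We keep the names $C,W,E$ for them. Adjust $X,k^*,a$ slightly so that their defining properties, including (7), hold for $U_2$. Apply Step 3 to the $L$ runs and to the padding run. This finite list does not depend on $j$, so every sufficiently large $j$ works. Fix one, and pad the first run to obtain a cycle of length exactly $K$. Let $Y_t$ be the frame at the start of step $t$, with $Y_t=X$ at shear steps.

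We have $b\notin\operatorname{range}(U-I)$ by cyclicity. Hence every fixed vector of $U_2$ is fixed by $U$ and is a multiple of $v$. In particular, $v\in C$. Choose a nonzero $\xi$ in the rotation plane of $C$, small enough that the points

$$\gamma_t=v+U_2^t\xi,\qquad t\in\mathbb Z/K\mathbb Z,$$

satisfy $\|\gamma_t-v\|<\eta/2$. They are $K$ distinct points on an ellipse whose plane misses the origin. Thus there is a linear form $\psi_t$ on $C$ that vanishes at $\gamma_t$ and is negative at all the other points. Extend it to $\mathbb R^m$ so that it vanishes on $W$ and on the columns of $Y_t$. Scale it to have norm less than $\eta/3$.

The *forms of phase $t$* are $k_t+\psi_t$ at an ordinary step, and the two forms $\psi_t$, $k^*+\psi_t$ at a shear step. They vanish on $W$ and at $\gamma_t$, and they act on the frames as the cycle prescribes. Furthermore:

$$\text{At }\gamma_t,\text{ each form of phase }t\text{ strictly exceeds every form of another phase.}\tag{9}$$

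**Step 5: Rational data and a growing oscillation.** By pole placement, choose a rational $f$ near $f_2$ such that the characteristic polynomial of $U_3=U+bf$ has a rational quadratic factor with roots $\nu,\bar\nu$ near $e^{\pm4\pi i/K_0}$ and $|\nu|>1$. Replace $W$ by the corresponding rational invariant plane, and $a$ by a nearby rational vector in it. Replace $X$ by a nearby rational matrix with first column $\delta U_3^{-1}b$.

At each shear step, replace $\gamma_t$ by a nearby rational point. Replace the two forms of that phase by nearby rational forms that vanish on $W$ and $\gamma_t$ and take the values $0$ and $\delta r_2$ at $Xr$. These linear conditions are independent, so this is possible.

Now apply Step 3 to each run, with $W$ in place of $E$, the matrices $(\gamma_t,Y_t)$ in place of $Y_t$, and the phase forms in place of $k_t$. The run after the shear step at $t$ starts at $U_3(\gamma_t,X)$. It ends at the next shear step's clock point, together with the terminal frame prescribed in Step 2.

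All data are now rational. The clock still returns to $\gamma_0$ after $K$ steps, and (7) and (8) hold for $U_3$. If the changes are small enough, (9) and all the strict bounds persist.

**Step 6: The orbit.** Let $\Phi$ be $f$ plus the maximum of the forms of all phases. Its linear pieces have norm less than $\eta$. Set

$$s_0=\gamma_0+\zeta Xr^0,$$

with $\zeta>0$ small and rational. All register vectors $r$ that occur during the cycles are uniformly bounded, and all phase forms vanish on $W$. By (9), one choice of $\zeta$ ensures that, for every input, the maximum at any point of $\gamma_t+\zeta Y_tr+W$ is attained in phase $t$.

Induction now shows that the orbit follows the cycles. For $t=n\bmod K$ and the current register vector $r$,

$$s_n=\gamma_t+\zeta Y_tr+a_n,\qquad a_n\in W.$$

By (8) and Lemma 7, $a_n=0$ for all $n$ if the machine never halts. Otherwise $a_n=0$ for $n<K\tau$, and

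$$a_n=\zeta U_3^{\,n-K\tau}a=\operatorname{Re}(\nu^{n-K\tau}u),\qquad n\ge K\tau,$$

where $U_3u=\nu u$ and $\operatorname{Re}u=\zeta a$. In particular, $(U-\nu I)u=-f(u)b$. Properties (a)–(c) follow for small $\zeta$. We also have

$$\Phi(s_n)=f(a_n)+O(1),\tag{10}$$

uniformly in $n$ and the input.

**Step 7: General $N$.** Write $\mathbb R^N=V\oplus V'$, where $V$ is the generalized eigenspace for 1 and $V'$ is its invariant complement. Both subspaces are rational. Decompose $b=b_V+b'$ accordingly; then $b_V$ is cyclic on $V$. Apply Steps 1–6 on $V$ with a tolerance $\eta'$, and extend all forms by zero on $V'$.

The full orbit from $s_0\in V$ is $s_n+y_n$, where

$$y_0=0,\qquad y_{n+1}=Uy_n+b'\Phi(s_n).$$

The powers of $U$ on $V'$ are absolutely summable. Hence $\|y_n\|=O(\eta'|\nu|^n)$ for all $n$. We also have $\|y_n\|=O(\eta')$ up to time $K\tau$, and for all time if the machine never halts. The constants depend only on $U,b,v$. A sufficiently small $\eta'$ therefore gives (a), (b) and the required bounds on the forms.

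Finally, put $u'=(\nu I-U)^{-1}b'f(u)$. By (10), the difference $y_n-\operatorname{Re}(\nu^{n-K\tau}u')$ follows, for $n\ge K\tau$, a stable linear recursion with uniformly bounded input and initial value. It is therefore uniformly bounded. Thus (c) holds with the nonzero vector $u+u'$, and $(U-\nu I)(u+u')=-f(u)b$. □
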